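\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\wt}{\mathit{wt}}
\newcommand{\mass}{\mathrm{mass}}
\newcommand{\Mrg}{\mathtt{Mergeable}}
\newcommand{\Pb}[2]{\mathtt{Pb}_{(#1,\mathtt{#2})}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\triple}[1]{\{\varphi_e\}\ #1\ \{\varphi_f\}}

\title{A Short Proof that \textsc{ProbTA} is Sound and Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

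\begin{abstract}
We give a short, self-contained proof of the soundness and completeness of \textsc{ProbTA}, the rule of Li, Han and He for bounding the violation probability of programs with probabilistic and non-deterministic branching. The central fact is that the violation probability of a control-flow Markov decision process equals that of its set of traces. The original proof normalises the process and builds a strategy that copies a given Markov chain exactly. We use instead a greedy strategy that remembers only its own actions, and verify it by one induction. No normalisation is needed, so the equality follows for every control-flow Markov decision process.
\end{abstract}

\section{Introduction}

A probabilistic program is often allowed to fail, provided that it does so rarely. For a program $P$, a precondition $\varphi_e$, a postcondition $\varphi_f$ and a threshold $\beta$, the judgement
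\[
\vdash_\beta \triple{P}
\]
says that a run started in $\varphi_e$ ends outside $\varphi_f$ with probability at most $\beta$, however non-determinism is resolved.

Trace abstraction~\cite{ta} verifies a program by covering its traces with automata that are easier to analyse. Smith et al.~\cite{smith} adapted it to programs that sample data. Li, Han and He~\cite{probta} treated programs whose randomness lies in the control flow. Their rule \textsc{ProbTA} covers the traces of $P$ by two automata, one without violating traces and one whose traces have violation probability at most $\beta$. Their main result is that this rule is sound and complete.

The difficulty is that the rule involves two notions of probability. For a program, one optimises over \emph{strategies}. For a set of traces, one optimises over its \emph{mergeable} subsets, which are those accepted by a control-flow Markov chain. A chain may react to the outcome of a coin, whereas a strategy sees only the location that the coin leads to.

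In~\cite{probta} the two notions are reconciled in three stages. The automaton is first \emph{normalised}, by a rewriting procedure with its own termination argument, so that locations reveal coin outcomes. A strategy with ``dual'' memory states, defined by seven cases, then recovers each outcome one step late. Finally, a two-way induction, which is sketched there, shows that this strategy yields exactly the language of a given chain.

We observe that a strategy does not have to copy the chain. It only has to do at least as well, and for this the outcomes of past coins are irrelevant, since a coin label does not change the program state. The whole construction becomes one instruction: \emph{play the first action of a best mergeable continuation}.

Our contributions are the following.
\begin{itemize}
\item We prove soundness and completeness as stated in~\cite[Theorems 4.5 and 4.6]{probta}, starting from the definitions. The proof consists of a prefix-tree lemma and one backward induction in the manner of Bellman~\cite{bellman}.
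\item We show that the two probabilities agree on every control-flow Markov decision process. This is~\cite[Theorem 4.3]{probta} without its normalisation hypothesis.
\end{itemize}

Section~\ref{sec:example} explains the idea on an example, and Section~\ref{sec:prelim} recalls the definitions. Section~\ref{sec:rule} contains the entire proof. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} concludes.

\section{Motivating Example}\label{sec:example}

\subsection{A Coin that the Strategy Cannot See}

\begin{example}\label{ex:coin}
Take precondition $\mathtt{True}$, postcondition $X=0$, and the automaton below. It tosses a coin and then lets the strategy choose an assignment.
\begin{center}
\begin{tikzpicture}[>=latex]
\node[draw,circle] (a) at (0,0) {$\ell_0$};
\node[draw,circle] (b) at (3,0) {$\ell_1$};
\node[draw,circle,double] (c) at (6,0) {$\ell_e$};
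\draw[->] (-1,0) -- (a);
\draw[->] (a) to[bend left=20] node[above] {\small $\Pb{0}{L}$} (b);
\draw[->] (a) to[bend right=20] node[below] {\small $\Pb{0}{R}$} (b);
\draw[->] (b) to[bend left=20] node[above] {\small $X::=0$} (c);
\draw[->] (b) to[bend right=20] node[below] {\small $X::=1$} (c);
\end{tikzpicture}
\end{center}
A Markov chain can assign $0$ after the left branch and $1$ after the right branch. It then violates the postcondition with probability $1/2$.
\end{example}

\subsection{Discussion}

No strategy produces both traces of this chain, because it reaches $\ell_1$ with the same memory after either branch. A proof by copying must therefore alter the automaton first. However, the best continuation from $\ell_1$ is $X::=1$ whichever way the coin fell. The strategy that plays it violates the postcondition with probability $1$, which is at least what the chain achieves. Our proof makes this choice at every step.

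\section{Preliminaries}\label{sec:prelim}

The definitions in this section are those of~\cite{probta}.

\paragraph{Labels and Traces.}
Fix a finite non-empty set $\Sigma$ of labels. A probabilistic choice with identifier $i$ has the two \emph{coin labels} $\Pb{i}{L}$ and $\Pb{i}{R}$. Both have \emph{action} $i$, weight $1/2$ and the semantics of $\mathit{skip}$. Every other label is its own action and has weight $1$. The set of actions is $\Act$.

A \emph{trace} is a word $\tau\in\Sigma^*$. Its weight $\wt(\tau)$ is the product of the weights of its labels, and its semantics $\sem{\tau}$ executes them in order. Fix a specification $(\varphi_e,\varphi_f)$. The trace $\tau$ is \emph{violating from} a program state $s$ if $\sem{\tau}(s)\models\neg\varphi_f$; an execution blocked by an $\mathtt{assume}$ is not violating. For $\Theta\subseteq\Sigma^*$ we abbreviate
\[
\mass_s(\Theta):=\sum_{\tau\in\Theta}\wt(\tau)\cdot\bigl[\sem{\tau}(s)\models\neg\varphi_f\bigr].
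\]
As the terms are non-negative, the mass of a set is the supremum of the masses of its finite subsets. We write $\sigma\Theta:=\{\sigma\tau\mid\tau\in\Theta\}$ and $\sigma^{-1}\Theta:=\{\tau\mid\sigma\tau\in\Theta\}$.

\paragraph{PCFA, CFMDP and CFMC.}
A \emph{probabilistic control-flow automaton} (PCFA) $\cA$ is a finite automaton over $\Sigma$ with location set $L$, initial location $\ell_0$ and a single accepting, or \emph{ending}, location $\ell_e$. Its language is $\cL(\cA)$. It is a \emph{control-flow Markov decision process} (CFMDP) if it is deterministic and no edge leaves $\ell_e$. Programs are identified with their CFMDPs. A \emph{control-flow Markov chain} (CFMC) is a CFMDP in which the labels leaving any one location all have the same action.

A set of traces is \emph{mergeable} if it is the language of a CFMC, and $\Mrg(\Theta)$ is the family of mergeable subsets of $\Theta$. The empty set is mergeable. If $\Pi$ is mergeable, then so is $\sigma^{-1}\Pi$: either it is empty, or we move the initial location along its $\sigma$-edge.

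\paragraph{Strategies.}
A \emph{strategy} $\psi$ for a CFMDP $\cA$ consists of a finite memory $W$, an initial value $w_0\in W$ and a partial function $\delta:L\times W\rightharpoonup\Act\times W$. The selected action need not be available at the location. The automaton $\cA^\psi$ has locations $L\times W$, starts at $(\ell_0,w_0)$, and has an edge
\[
(\ell,w)\xrightarrow{\sigma}(\ell',w')
\quad\text{when}\quad
\ell\xrightarrow{\sigma}\ell'\text{ in }\cA,\quad
\delta(\ell,w)=(a,w'),\quad
\sigma\text{ has action }a.
\]
There is one exception, which cannot arise when $\delta$ is total: a coin edge is omitted if $\delta$ is undefined at its target but defined at the target of the opposite branch. Lastly, all pairs $(\ell_e,w)$ are merged into the ending location.\footnote{We include the initial pair in this merging. That matters only when $\ell_0=\ell_e$, which is never the case for a program.} By construction, $\cA^\psi$ is a CFMC and $\cL(\cA^\psi)\subseteq\cL(\cA)$.

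\paragraph{Problem.}
The violation probabilities of a CFMDP $\cA$ and of a trace set $\Theta$ are\footnote{The outer supremum is written as a maximum in~\cite{probta}, although it need not be attained. Our arguments treat each $s$ separately.}
\[
\PP[\cA]:=\sup_{s\models\varphi_e}\ \sup_{\psi}\ \mass_s(\cL(\cA^\psi)),
\qquad
\PP^{\cL}[\Theta]:=\sup_{s\models\varphi_e}\ \sup_{\Pi\in\Mrg(\Theta)}\mass_s(\Pi).
\]
The judgement $\vdash_\beta\triple{P}$ means $\PP[P]\le\beta$, and $\vdash_\beta\triple{\Theta}$ means $\PP^{\cL}[\Theta]\le\beta$. For a PCFA $Q$, the judgement $\vdash\triple{Q}$ means that no trace of $\cL(Q)$ is violating from any $s\models\varphi_e$.

\section{\textsc{ProbTA}: the Proof}\label{sec:rule}

We first reduce to finite sets of traces, then compare the two probabilities, and finally derive the properties of the rule.

\subsection{Finite Sets of Traces}

\begin{lemma}\label{lem:finite}
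Every finite subset of a mergeable set is mergeable.
\end{lemma}

\begin{proof}
Let $\cM$ be a CFMC and let $F\subseteq\cL(\cM)$ be finite and non-empty. Form the tree of prefixes of traces in $F$, with root $\varepsilon$ and edges $u\xrightarrow{\sigma}u\sigma$. The labels leaving $u$ also leave the location that $\cM$ reaches on $u$. So they have the same action, and there are none if $u\in F$. Merging the leaves into one ending location gives a CFMC with language $F$.
\end{proof}

\subsection{Probabilities from the Two Views}

\begin{theorem}\label{thm:equal}
For every CFMDP $\cA$ and every program state $s$,
\[
\sup_\psi\ \mass_s(\cL(\cA^\psi))=\sup_{\Pi\in\Mrg(\cL(\cA))}\mass_s(\Pi).
\]
In particular, $\PP[\cA]=\PP^{\cL}[\cL(\cA)]$.
\end{theorem}

\begin{proof}
Each $\cL(\cA^\psi)$ is a mergeable subset of $\cL(\cA)$, which gives ``$\le$''. For ``$\ge$'', by Lemma~\ref{lem:finite} it suffices to take a finite mergeable $F\subseteq\cL(\cA)$ and find $\psi$ with $\mass_s(F)\le\mass_s(\cL(\cA^\psi))$. Let $N$ bound the lengths of the traces in $F$.

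\emph{The strategy.} The memory is the set of words $w\in\Act^*$ of length at most $N$, with initial value $\varepsilon$. Reading coin identifiers as $\mathit{skip}$, define the mass of $\Theta$ after $w$ by
\[
\nu_w(\Theta):=\sum_{\tau\in\Theta}\wt(\tau)\cdot\bigl[\sem{w\tau}(s)\models\neg\varphi_f\bigr].
\]
A label $\sigma$ has the same semantics as its action $a$, so
\begin{equation}\label{eq:step}
\nu_w(\sigma\Theta)=\wt(\sigma)\,\nu_{wa}(\Theta).
\end{equation}
A \emph{candidate} at $(\ell,w)$ is a mergeable set of traces of length at most $N-|w|$ that lead from $\ell$ to $\ell_e$ in $\cA$. There are finitely many, and $\emptyset$ is one of them. Choose a candidate $\Pi_{\ell,w}$ that maximises $\nu_w$. Since it is mergeable, the first labels of its traces share an action $a$ (take any $a$ if there are no such labels). Put
\[
\delta(\ell,w):=(a,wa)\qquad\text{for }|w|<N,
\]
and give $\delta$ arbitrary values for $|w|=N$. This defines a total strategy $\psi$.

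\emph{The induction.} Let $K_{\ell,w}$ be the set of traces accepted by $\cA^\psi$ from $(\ell,w)$. We show by induction on $N-|w|$ that
\[
\nu_w(\Pi_{\ell,w})\le\nu_w(K_{\ell,w}).
\]
If $\ell=\ell_e$, then $\Pi_{\ell,w}\subseteq\{\varepsilon\}=K_{\ell,w}$. If $\ell\ne\ell_e$ and $|w|=N$, then $\Pi_{\ell,w}=\emptyset$. Otherwise let $\delta(\ell,w)=(a,wa)$. Every trace in either set begins along an edge $\ell\xrightarrow{\sigma}\ell'$ of $\cA$ with action $a$. For each such edge, $\sigma^{-1}\Pi_{\ell,w}$ is a candidate at $(\ell',wa)$, because it is mergeable and $\cA$ is deterministic. Summing over these edges,
\begin{align*}
\nu_w(\Pi_{\ell,w})
&=\textstyle\sum\wt(\sigma)\,\nu_{wa}(\sigma^{-1}\Pi_{\ell,w}) &&\text{by \eqref{eq:step}}\\
&\le\textstyle\sum\wt(\sigma)\,\nu_{wa}(\Pi_{\ell',wa}) &&\text{by maximality}\\
&\le\textstyle\sum\wt(\sigma)\,\nu_{wa}(K_{\ell',wa}) &&\text{by induction}\\
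&=\nu_w(K_{\ell,w}) &&\text{by \eqref{eq:step}}.
\end{align*}
Since $F$ is a candidate at $(\ell_0,\varepsilon)$ and $\nu_\varepsilon=\mass_s$, we conclude that
\[
\mass_s(F)\le\mass_s(\Pi_{\ell_0,\varepsilon})\le\mass_s(K_{\ell_0,\varepsilon})=\mass_s(\cL(\cA^\psi)).\qedhere
\]
\end{proof}

\begin{remark}
The two branches of a coin may have the same target $\ell'$ in these sums, which is why normalisation plays no part. The value $1/2$ is not used either, so the same proof covers coins of any fixed bias.
\end{remark}

\subsection{The Proof Rule}

For a program $P$ and arbitrary PCFAs $Q$ and $A$, the rule of~\cite{probta} is
\begin{equation}
\frac{\cL(P)\subseteq\cL(Q)\cup\cL(A)\qquad\vdash\triple{Q}\qquad\vdash_\beta\triple{\cL(A)}}{\vdash_\beta\triple{P}}
\tag{\textsc{ProbTA}}
\end{equation}
The next two theorems hold for every program, specification and threshold.

\begin{theorem}[Soundness]
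If PCFAs $Q$ and $A$ satisfy the three premises, then $\vdash_\beta\triple{P}$.
\end{theorem}

\begin{proof}
Fix $s\models\varphi_e$ and a strategy $\psi$. Let $F\subseteq\cL(P^\psi)$ be a finite set of traces that are violating from $s$. None of them lies in $\cL(Q)$, so $F\subseteq\cL(A)$. By Lemma~\ref{lem:finite}, $F$ is mergeable, so $\mass_s(F)\le\beta$. The supremum over all such $F$ gives $\mass_s(\cL(P^\psi))\le\beta$.
\end{proof}

\begin{theorem}[Completeness]
If $\vdash_\beta\triple{P}$, then some PCFAs $Q$ and $A$ satisfy the three premises.
\end{theorem}

\begin{proof}
As in~\cite{probta}, take $A=P$ and let $Q$ accept nothing. The first two premises are immediate. The third holds because $\PP^{\cL}[\cL(P)]=\PP[P]\le\beta$ by Theorem~\ref{thm:equal}.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{The Original Proof.}
The models, the rule and the statements of soundness and completeness are due to Li, Han and He~\cite{probta}. They derive the equality of the two probabilities from an exact copying theorem~\cite[Theorem 4.2]{probta}. Example~\ref{ex:coin} shows that copying can fail without normalisation, while Theorem~\ref{thm:equal} shows that the equality survives. We never use copying, but Appendix~\ref{app:copy} includes a proof of it for readers who want that statement too.

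Their soundness proof also applies the union bound to $\PP^{\cL}$. This step needs a justification, because $\PP^{\cL}$ is not a measure: for the specification of Example~\ref{ex:coin}, the disjoint sets $\{X::=1\}$ and $\{X::=2\}$ and their union all have value $1$. In our proof, Lemma~\ref{lem:finite} takes the place of that step.

\paragraph{Trace Abstraction \& Probabilistic Programs.}
Trace abstraction originates with Heizmann et al.~\cite{ta}. In the probabilistic version of Smith et al.~\cite{smith}, the semantics of a program is a sum over its traces, so there are no strategies to compare with trace sets. Li et al.~\cite{structural} later developed an abstraction-refinement method for PCFAs that bounds the violation probability by maximum reachability in the underlying Markov decision process. We rely on the abstract of that paper for this description and have not compared its proofs with ours.

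\paragraph{Dynamic Programming \& Counterexamples.}
Our tools are classical. The induction is an instance of Bellman's principle of optimality for a finite horizon~\cite{bellman,puterman}, and the sets $\sigma^{-1}\Pi$ are Brzozowski derivatives~\cite{brz}. Finite sets of paths serve as witnesses for exceeding a probability bound in the work of Han et al.~\cite{han}. For Markov decision processes, Aljazzar and Leue~\cite{aljazzar} look for heavy sets of paths that are compatible with one scheduler. What we add is the observation that optimising over mergeable continuations, with action words as memory, replaces both the normalisation and the copying in~\cite{probta}.

\section{Conclusion}\label{sec:conclusion}

\textsc{ProbTA} is sound because finite subsets of mergeable sets are mergeable. It is complete because a greedy strategy collects at least the mass of any given finite mergeable set of program traces. Both arguments apply to the automaton as it stands, without normalisation.

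\appendix

\section{Supplement: Exact Copying}\label{app:copy}

Nothing in Section~\ref{sec:rule} depends on this appendix. A CFMDP is \emph{normalised} if the two branches of a coin at a location never have the same target. The following statement and the idea of its proof are from~\cite[Theorem 4.2]{probta}. We write the dual states as lookup tables, which removes their case distinctions.

\begin{proposition}
Let $\cA$ be a normalised CFMDP with $\ell_0\ne\ell_e$, and let $\cM$ be a CFMC with $\cL(\cM)\subseteq\cL(\cA)$. Then $\cL(\cA^\psi)=\cL(\cM)$ for some strategy $\psi$.
\end{proposition}

\begin{proof}
If $\cL(\cM)=\emptyset$, let $\delta$ be nowhere defined. Otherwise let $m_0$ and $m_e$ be the initial and ending locations of $\cM$, and delete the locations that cannot reach $m_e$. The memory consists of the partial maps $q$ from locations of $\cA$ to locations of $\cM$, starting with $\{\ell_0\mapsto m_0\}$. Let $\delta(\ell,q)$ be defined exactly when $m=q(\ell)$ is, by
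\[
\delta(\ell,q):=\bigl(a,\ \{\ell'\mapsto m'\mid \ell\xrightarrow{\sigma}\ell'\text{ and }m\xrightarrow{\sigma}m'\text{ for some }\sigma\}\bigr),
\]
where $a$ is the action at $m$ (any action if $m=m_e$). The second component is a map because $\cA$ is normalised.

Suppose that a word leads to $(\ell,q)$ in $\cA^\psi$ and to $m=q(\ell)$ in $\cM$, as the empty word does. Some trace is accepted from $m$, and every such trace is accepted from $\ell$. Hence $\ell=\ell_e$ exactly when $m=m_e$, and every label leaving $m$ also leaves $\ell$. These labels lead to pairs where $\delta$ is defined, so their edges are kept in $\cA^\psi$, and they preserve the supposition. Any other label of action $a$ leaving $\ell$ is the opposite branch of a coin. By normalisation, $\delta$ is undefined at its target, so its edge is omitted. Thus the same labels leave $(\ell,q)$ and $m$. By induction on length, the two automata read and accept the same words.
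\end{proof}

\end{document}
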